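\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{Implicit GDA Schemes with Asymmetric Momentum:\\ Faster Last-Iterate Rates and the Exact Minimax Primal-Dual Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outer iteration of the proximal augmented Lagrangian method is an implicit gradient descent-ascent (\texttt{GDA}) step. For convex-concave functions and step sizes proportional to $k^r$, Liu and Shi recently gave an accelerated scheme with last-iterate primal-dual gap $o(1/k^{r+1})$. Their scheme, like the best methods for monotone equations, treats the primal and dual variables alike. We show that this can cost a full power of the iteration count. Let $R_x$ and $R_y$ bound the initial primal and dual distances, and let $S_N\asymp N^{r+1}$ be the sum of the first $N$ step sizes. Using the same implicit steps and no further assumption on the function, we construct a scheme, tuned to $N$ and $R_x/R_y$, whose last iterate has gap at most
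\[
\frac{R_xR_y}{2S_N}+O\left(\frac{R_x^2+R_y^2}{N^{r+2}}\right),
\]
and which retains the asymptotic rate $o(1/k^{r+1})$. The constant $1/2$ and both exponents are optimal. In contrast, schemes that treat the two variables alike have worst-case gap at least $R_x^2/(24S_N)$ even when $R_y=0$. More generally, for arbitrary sequences of primal and dual step sizes, we determine the exact minimax gap over all deterministic methods, for every $N$ and all positive radii, in sufficiently large dimension. It is attained by a single-loop scheme with averaged output. An explicit variant gives the corresponding last-iterate bound for functions with Lipschitz gradient.
\end{abstract}

\section{Introduction}

Linear equality constraints express conservation laws in fluid mechanics, state equations in control, and consensus in distributed learning. The model problem behind these applications is
\begin{equation}\label{eq:problem}
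\min_{x\in\R^n} f(x)\quad\text{subject to}\quad Ex=h,
\end{equation}
with $f$ convex and differentiable. Its primal-dual solutions are the saddle points $z^*=(x^*,y^*)$ of the Lagrangian
\begin{equation}\label{eq:lagrangian}
L(x,y)=f(x)+\ip{y}{Ex-h}.
\end{equation}
Given a center $(\xi_k,\eta_k)$, a proximal parameter $\tau_k>0$ and a penalty $\sigma_k>0$, the proximal augmented Lagrangian method (\texttt{ALM}) of \citet{rockafellar} computes
\begin{equation}\label{eq:palm}
\left\{\begin{aligned}
x_k&=\argmin_x\Big\{f(x)+\ip{\eta_k}{Ex-h}+\frac{\sigma_k}{2}\|Ex-h\|^2+\frac1{2\tau_k}\|x-\xi_k\|^2\Big\},\\
y_k&=\eta_k+\sigma_k(Ex_k-h).
\end{aligned}\right.
\end{equation}
The classical center is the previous iterate. Accelerating the outer iteration means choosing better centers. We measure progress by the primal-dual gap
\[
\Gap(z)=L(x,y^*)-L(x^*,y),\qquad z=(x,y).
\]

\citet[Theorem 3.2]{liushi} consider general continuously differentiable convex-concave functions with a unique saddle point, and the step sizes
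\begin{equation}\label{eq:steps}
\tau_k=\sigma_k=s_k:=\frac{sk^r}{r+2},\qquad s>0,\quad r\ge0.
\end{equation}
For a Nesterov-type choice of centers, their theorem gives $\Gap(z_k)=o(1/k^{r+1})$. It also gives an $O(1/k^{r+1})$ bound for $k\ge2^{r+1}$, with a constant expressed through the Lyapunov function at that threshold. Writing $S_k=s_1+\dots+s_k$, this is a rate of order $1/S_k$.

The same order is known for monotone equations. The implicit Fast OGDA method of \citet{bot} allows polynomially growing steps and has little-$o$ rates for both the gap and the residual. For constant steps, the accelerated proximal point method \citep{kim,lieder} has an exactly optimal residual bound \citep{parkryu}. For arbitrary steps, the anchored method of \citet[Proposition 3.1]{jiangyoon} has residual at most $2\|z_0-z^*\|/S_k$. These results use only monotonicity and do not separate the primal distance from the dual one.

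For minimization, on the other hand, the steps \eqref{eq:steps} yield the faster rate $O(1/k^{r+2})$ \citep{guler}. The best constant is known in that case as well \citep{barre,jang}. We are thus led to ask how much of this additional acceleration survives in a saddle-point problem, and what the best possible guarantee is. This paper answers both questions.

\subsection{An implicit GDA viewpoint with two radii}\label{sec:viewpoint}

Let $L:\R^n\times\R^m\to\R$ be convex-concave and continuously differentiable, and put $F=(\nabla_xL,-\nabla_yL)$. An \emph{implicit \texttt{GDA} step} from the center $(\xi_k,\eta_k)$ returns the solution $z_k=(x_k,y_k)$ of
\begin{equation}\label{eq:oracle}
x_k=\xi_k-\tau_kp_k,\qquad y_k=\eta_k-\sigma_kq_k,\qquad (p_k,q_k)=F(z_k).
\end{equation}
For the Lagrangian \eqref{eq:lagrangian}, these are the optimality conditions of \eqref{eq:palm}. We keep the two initial distances apart:
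\begin{equation}\label{eq:radii}
\|x_0-x^*\|\le R_x,\qquad \|y_0-y^*\|\le R_y.
\end{equation}
They may be very different, for instance when a good estimate of the multiplier is available.

The step sizes are prescribed throughout. This is needed for a meaningful comparison, since any rate can be obtained by enlarging the steps and passing the work to the inner solver. In particular, rescaling the variables turns $R_x^2+R_y^2$ into $2R_xR_y$, but it multiplies one of the step sizes by the ratio of the radii. We obtain the product without changing the steps.

Such asymmetry has been studied extensively for gradient oracles. For bilinear coupling, rates with a product term and an accelerated term go back to \citet{chen}, with lower bounds by \citet{ouyang}. For general smooth coupling, product-type bounds follow, up to logarithmic factors, by regularization from methods for unequal strong convexity parameters \citep{lin,wangli,kovalev,lanli}; see \citet{zhangxu} for a recent single-loop method of that kind. For quadratic problems, \citet{shugart} show that treating $x$ and $y$ differently gains a constant factor. These works assume Lipschitz gradients and do not give the minimax error of the steps \eqref{eq:oracle}.

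\subsection{Lyapunov analysis: from variational inequality to affine models}\label{sec:models}

The potential used by \citet{liushi} is $\ip{F(z_k)}{z_k-z^*}$. We split it into two parts. Convexity and concavity give
\begin{equation}\label{eq:models}
\begin{aligned}
\ell_k(x)&:=L(z_k)+\ip{p_k}{x-x_k}\le L(x,y_k),\\
u_k(y)&:=L(z_k)-\ip{q_k}{y-y_k}\ge L(x_k,y),
\end{aligned}
\end{equation}
and hence
\begin{equation}\label{eq:vi}
\Gap(z_k)\le u_k(y^*)-\ell_k(x^*)=\ip{F(z_k)}{z_k-z^*}.
\end{equation}

A \emph{lower model} is a pair $(\ell,b)$ consisting of an affine function on $\R^n$ and a base point $b\in\R^m$. It is \emph{valid} if $\ell\le L(\cdot,b)$. Likewise, an \emph{upper model} $(u,a)$ consists of an affine function on $\R^m$ and a base point $a\in\R^n$, and is valid if $u\ge L(a,\cdot)$. By Jensen's inequality, convex combinations of valid models of one type are valid. The \emph{slack} between a lower and an upper model is $u(b)-\ell(a)$. For valid models it is nonnegative, because
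\begin{equation}\label{eq:slack}
\ell(a)\le L(a,b)\le u(b).
\end{equation}
For the models \eqref{eq:models}, these are the convex-concave interpolation inequalities; see \citet{krivchenko}.

Monotonicity of $F$ only states that a sum of two slacks is nonnegative. By using the slacks separately, we can average lower and upper models at different speeds. As a result, $x$ is averaged together with $q$, and $y$ together with $p$. This pairing is close in spirit to the partial conjugation used by \citet{kovalev}.

\subsection{Overview of contributions}

\paragraph{An exactly optimal implicit \texttt{GDA} scheme} Let $\tau_k,\sigma_k>0$ be arbitrary. For weights $\mu,\nu>0$, define $T_k=T_k(\mu,\nu)$ by $T_0=0$ and $T_k=T_{k-1}+\delta_k$, where $\delta_k$ is the largest positive number with
\begin{equation}\label{eq:recursion}
\delta_k^2\le\min\big\{\mu\nu\tau_k\sigma_k,\ \mu\tau_k(T_{k-1}+\delta_k),\ \nu\sigma_k(T_{k-1}+\delta_k)\big\}.
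\end{equation}
For $R_x,R_y>0$, we give a scheme whose averaged output after $N$ steps has gap at most
\begin{equation}\label{eq:value}
V_N(R_x,R_y):=\min_{\mu,\nu>0}\frac{\mu R_x^2+\nu R_y^2}{4T_N(\mu,\nu)}.
\end{equation}
No deterministic method has a smaller worst-case gap when $n,m\ge 2N+3$ (Theorems \ref{thm:upper} and \ref{thm:exact}).

\paragraph{A faster last-iterate rate with the same step sizes} For the steps \eqref{eq:steps}, a second choice of parameters gives
\begin{equation}\label{eq:headline}
\Gap(z_N)\le\frac{R_xR_y}{2S_N}+\frac{4(r+1)(r+3)\max\{R_x,R_y\}^2}{NS_N}.
\end{equation}
The same sequence satisfies $\Gap(z_k)=o(1/k^{r+1})$ under the hypotheses of Liu and Shi (Theorem \ref{thm:last}). For $R_x\ge R_y$ and fixed $r$, the bound \eqref{eq:headline} improves on $R_x^2/S_N$ by a factor of order $\min\{R_x/R_y,N\}$. In particular, the exponent rises from $r+1$ to $r+2$ when $R_y\le R_x/N$. A sharper analysis of the schemes of Liu and Shi, Kim, or Jiang and Yoon cannot produce this gain (Theorem \ref{thm:symmetric}).

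The gain in order requires unequal radii, and it requires the method to be told about the imbalance. Theorems \ref{thm:exact} and \ref{thm:symmetric} show that neither restriction can be removed.

\paragraph{An explicit \texttt{GDA} scheme} If $F$ is $M$-Lipschitz, two evaluations of $F$ can replace each implicit step. The last iterate then has gap at most $MR_xR_y/N+24M\max\{R_x,R_y\}^2/N^2$ (Theorem \ref{thm:explicit}).

\subsection{Preliminaries and organization}

Fix $z_0=(x_0,y_0)$. Let $\mathcal F(R_x,R_y)$ be the class of continuously differentiable convex-concave functions on $\R^n\times\R^m$ with a designated saddle point satisfying \eqref{eq:radii}. The saddle point need not be unique unless we say so. The operator $F$ is continuous and monotone, and its zeros are the saddle points. By Minty's theorem, applied after rescaling, \eqref{eq:oracle} has exactly one solution.

We use the minimax theorem of \citet{sion} in the following form. If $A$ is compact and convex, $B$ is convex, and $\Psi$ is continuous on $A\times B$, convex in its first argument and concave in its second, then $\min_A\sup_B\Psi=\sup_B\min_A\Psi$.

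Section \ref{sec:general} introduces the general scheme and its Lyapunov function. Section \ref{sec:last} treats the last iterate, and Section \ref{sec:explicit} the explicit variant. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists open questions. Each result is stated at the end of the argument that proves it.

\section{An implicit GDA scheme with arbitrary primal and dual step sizes}\label{sec:general}

In this section we derive one Lyapunov inequality for a scheme with free parameters. We then choose the parameters according to \eqref{eq:recursion}.

\subsection{The scheme and its Lyapunov function}

Let $\mu,\nu>0$. For now, let $\delta_k>0$ be any sequence, with partial sums $T_k$ and $T_0=0$. Suppose that $\alpha_k$ and $\beta_k$ satisfy
\begin{equation}\label{eq:admissible}
\alpha_k,\beta_k\in\Big[\frac{\delta_k}{T_k},1\Big],\qquad
\frac{\delta_k\alpha_k}{\beta_k}\le\mu\tau_k,\qquad
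\frac{\delta_k\beta_k}{\alpha_k}\le\nu\sigma_k.
\end{equation}
Then the weights $\omega_k^x=\delta_k/(\alpha_kT_k)$ and $\omega_k^y=\delta_k/(\beta_kT_k)$ lie in $(0,1]$, and $\alpha_1=\beta_1=\omega_1^x=\omega_1^y=1$. Start from $\bar x_0=v_0=x_0$, $\bar y_0=w_0=y_0$, $\bar p_0=0$ and $\bar q_0=0$. With $(p_k,q_k)=F(z_k)$, the iteration is
\begin{subequations}\label{eq:scheme}
\begin{align}
&\tilde x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kv_{k-1},\qquad
\tilde y_k=(1-\beta_k)\bar y_{k-1}+\beta_kw_{k-1},\label{eq:extrap}\\
&x_k=\tilde x_k-\tau_k\big(p_k-(1-\beta_k)\bar p_{k-1}\big),\qquad
y_k=\tilde y_k-\sigma_k\big(q_k-(1-\alpha_k)\bar q_{k-1}\big),\label{eq:implicit}\\
&(\bar x_k,\bar q_k)=(1-\omega_k^x)(\bar x_{k-1},\bar q_{k-1})+\omega_k^x(x_k,q_k),\\
&(\bar y_k,\bar p_k)=(1-\omega_k^y)(\bar y_{k-1},\bar p_{k-1})+\omega_k^y(y_k,p_k),\\
&v_k=x_0-\frac{2T_k}{\mu}\bar p_k,\qquad w_k=y_0-\frac{2T_k}{\nu}\bar q_k.\label{eq:vw}
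\end{align}
\end{subequations}
Line \eqref{eq:implicit} is a single step \eqref{eq:oracle}, with $\xi_k=\tilde x_k+\tau_k(1-\beta_k)\bar p_{k-1}$ and $\eta_k=\tilde y_k+\sigma_k(1-\alpha_k)\bar q_{k-1}$. The scheme uses no function values and stores a fixed number of vectors.

For the analysis, set $\bar\ell_0=0$, $\bar u_0=0$, and
\[
\bar\ell_k=(1-\omega_k^y)\bar\ell_{k-1}+\omega_k^y\ell_k,\qquad
\bar u_k=(1-\omega_k^x)\bar u_{k-1}+\omega_k^xu_k.
\]
These functions have slopes $\bar p_k$ and $-\bar q_k$. For $k\ge1$, the models $(\bar\ell_k,\bar y_k)$ and $(\bar u_k,\bar x_k)$ are valid. Define the Lyapunov function
\begin{equation}\label{eq:lyapunov}
\E(k)=\underbrace{T_k\big(\bar u_k(y^*)-\bar\ell_k(x^*)\big)}_{\E_1(k)}
+\underbrace{\frac\mu4\|v_k-x^*\|^2+\frac\nu4\|w_k-y^*\|^2}_{\E_2(k)}.
\end{equation}
With $\bar z_k=(\bar x_k,\bar y_k)$, validity gives
\begin{equation}\label{eq:E1}
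\E_1(k)\ge T_k\Gap(\bar z_k)\ge0.
\end{equation}

Fix $k\ge1$, write $\alpha=\alpha_k$ and $\beta=\beta_k$, and let $d_k=\delta_k/(\alpha\beta)$. Consider the affine functions
\[
\phi=\ell_k-(1-\beta)\bar\ell_{k-1},\qquad \psi=u_k-(1-\alpha)\bar u_{k-1}.
\]
Their slopes are $P$ and $-Q$, where $P=p_k-(1-\beta)\bar p_{k-1}$ and $Q=q_k-(1-\alpha)\bar q_{k-1}$. By the choice of the averaging weights,
\[
T_k\bar\ell_k-T_{k-1}\bar\ell_{k-1}=d_k\alpha\phi,\qquad
T_k\bar u_k-T_{k-1}\bar u_{k-1}=d_k\beta\psi.
\]
Taking slopes gives $v_k-v_{k-1}=-2d_k\alpha P/\mu$ and $w_k-w_{k-1}=-2d_k\beta Q/\nu$. Moreover, \eqref{eq:admissible} says that $d_k\alpha^2\le\mu\tau_k$ and $d_k\beta^2\le\nu\sigma_k$. Therefore
\begin{align*}
\E_1(k)-\E_1(k-1)&=d_k\big(\beta\psi(y^*)-\alpha\phi(x^*)\big),\\
\E_2(k)-\E_2(k-1)&\le d_k\big(-\alpha\ip{P}{v_{k-1}-x^*}-\beta\ip{Q}{w_{k-1}-y^*}+\tau_k\|P\|^2+\sigma_k\|Q\|^2\big).
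\end{align*}
The saddle point cancels in the sum:
\[
\E(k)-\E(k-1)\le d_k\big(\beta\psi(w_{k-1})-\alpha\phi(v_{k-1})+\tau_k\|P\|^2+\sigma_k\|Q\|^2\big).
\]
Since $\phi$ and $\psi$ are affine, \eqref{eq:extrap} yields
\begin{align*}
\alpha\phi(v_{k-1})&=\phi(x_k)-(1-\alpha)\phi(\bar x_{k-1})-\ip{P}{x_k-\tilde x_k},\\
\beta\psi(w_{k-1})&=\psi(y_k)-(1-\beta)\psi(\bar y_{k-1})+\ip{Q}{y_k-\tilde y_k}.
\end{align*}
Thus $\E(k)-\E(k-1)\le d_k(\mathbf I+\mathbf{II})$, where
\begin{align}
\mathbf I&=\psi(y_k)-(1-\beta)\psi(\bar y_{k-1})-\phi(x_k)+(1-\alpha)\phi(\bar x_{k-1}),\nonumber\\
\mathbf{II}&=\ip{P}{x_k-\tilde x_k+\tau_kP}+\ip{Q}{y_k-\tilde y_k+\sigma_kQ}.\label{eq:II}
\end{align}
The implicit step \eqref{eq:implicit} gives $\mathbf{II}=0$. This is the only place where it is used.

To evaluate $\mathbf I$, introduce the slacks
\[
G_k=u_k(\bar y_{k-1})-\bar\ell_{k-1}(x_k),\qquad
G_k'=\bar u_{k-1}(y_k)-\ell_k(\bar x_{k-1}),\qquad
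H_k=\bar u_k(\bar y_k)-\bar\ell_k(\bar x_k).
\]
Expanding $\phi$ and $\psi$, and using $u_k(y_k)=\ell_k(x_k)$, we find
\[
\mathbf I=(1-\alpha)(1-\beta)H_{k-1}-(1-\beta)G_k-(1-\alpha)G_k'.
\]
For $k\ge2$, all three slacks in this identity are nonnegative by \eqref{eq:slack}. For $k=1$, their coefficients vanish. We have proved the following inequality.

\begin{lemma}\label{lem:descent}
Under \eqref{eq:admissible}, the scheme \eqref{eq:scheme} satisfies, for every $k\ge1$,
\begin{equation}\label{eq:descent}
\E(k)-\E(k-1)\le d_k(1-\alpha_k)(1-\beta_k)H_{k-1}-d_k(1-\beta_k)G_k,
\end{equation}
with $(1-\beta_k)G_k\ge0$ and $H_k\ge0$. The same holds if \eqref{eq:implicit} is replaced by any rule for $z_k$ that ensures $\mathbf{II}\le0$.
\end{lemma}

\subsection{Convergence analysis for the optimal parameters}

Let $\delta_k$ be given by \eqref{eq:recursion}, and set
\begin{equation}\label{eq:optimal}
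\alpha_k=\min\Big\{1,\frac{\mu\tau_k}{\delta_k}\Big\},\qquad
\beta_k=\min\Big\{1,\frac{\nu\sigma_k}{\delta_k}\Big\}.
\end{equation}
The first bound in \eqref{eq:recursion} shows that at least one of these numbers equals $1$. The other two bounds show that both are at least $\delta_k/T_k$. If $\alpha_k<1=\beta_k$, then
\[
\frac{\delta_k\alpha_k}{\beta_k}=\mu\tau_k,\qquad
\frac{\delta_k\beta_k}{\alpha_k}=\frac{\delta_k^2}{\mu\tau_k}\le\nu\sigma_k.
\]
The case $\beta_k<1=\alpha_k$ is symmetric, and if both equal $1$ then $\delta_k\le\min\{\mu\tau_k,\nu\sigma_k\}$. Hence \eqref{eq:admissible} holds. The first term on the right of \eqref{eq:descent} vanishes, so $\E(k)\le\E(0)$.

The function $T_N(\mu,\nu)$ is continuous, positively homogeneous of degree one, and at most $\sqrt{\mu\nu}\sum_{k\le N}\sqrt{\tau_k\sigma_k}$. For positive radii, the quotient in \eqref{eq:value} therefore tends to infinity at both ends of the segment $\mu+\nu=1$, and its minimum is attained. Together with \eqref{eq:E1}, this gives our first theorem.

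\begin{theorem}\label{thm:upper}
Let $L\in\mathcal F(R_x,R_y)$, and let $\tau_k,\sigma_k,\mu,\nu>0$ be arbitrary. The scheme \eqref{eq:scheme} with parameters \eqref{eq:recursion} and \eqref{eq:optimal} satisfies
\[
\Gap(\bar z_k)\le\frac{\mu\|x_0-x^*\|^2+\nu\|y_0-y^*\|^2}{4T_k(\mu,\nu)}\qquad\text{for all }k\ge1.
\]
If $R_x,R_y>0$ and $(\mu,\nu)$ attains the minimum in \eqref{eq:value}, then $\Gap(\bar z_N)\le V_N(R_x,R_y)$.
\end{theorem}

\begin{remark}
For $\tau_k=\sigma_k=s_k$, $\mu=1$ and $\nu=\theta^2\ge1$, the recursion reads
\[
\delta_k=\min\Big\{\theta s_k,\ \tfrac12\Big(s_k+\sqrt{s_k^2+4s_kT_{k-1}}\Big)\Big\}.
\]
The second entry is the recursion of the optimal proximal method for minimization \citep{guler,barre}. The dual variable caps its increments at $\theta s_k$. For $\theta=1$ the cap is always active, and $T_k=S_k$.
\end{remark}

\section{A family of implicit GDA schemes with faster last-iterate rates}\label{sec:last}

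Theorem \ref{thm:upper} concerns averaged points. In this section we use the steps \eqref{eq:steps} and choose the parameters so that no averaging remains from a prescribed iteration $N$ onward. We assume $R_x\ge R_y$. The opposite case follows by applying the scheme to $(y,x)\mapsto-L(x,y)$, which has the same implicit steps and the same gap.

\subsection{Choice of parameters and descent}

Fix $\theta\ge1$ and $N\ge1$, and define
\begin{equation}\label{eq:rho}
\rho_k=\max\Big\{1,\ \min\Big\{\theta,\ \frac{k}{4(r+2)},\ 1+\frac{N-k}{4}\Big\}\Big\}.
\end{equation}
Then $1\le\rho_k\le\theta$, and $\rho_k=1$ for $k=1$ and for $k\ge N$. Also $\rho_{k+1}\ge\rho_k-1/4$, and $\rho_k/k$ is nonincreasing, because each entry in \eqref{eq:rho} has these two properties. We take
\begin{equation}\label{eq:lastparam}
\mu=1,\qquad\nu=\theta^2,\qquad\delta_k=\rho_ks_k,\qquad
\alpha_k=\frac{\delta_k}{T_k},\qquad\beta_k=\rho_k\alpha_k,
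\end{equation}
where now $T_k=\sum_{i\le k}\rho_is_i\ge S_k$. Thus $\omega_k^x=1$ and $\omega_k^y=1/\rho_k$.

We first check \eqref{eq:admissible}. Its last two inequalities read $s_k\le s_k$ and $\rho_k^2s_k\le\theta^2s_k$. It remains to show that $\beta_k\le1$, which is clear if $\rho_k=1$. In general,
\[
T_k\ge\frac{\rho_k}{k}\sum_{i=1}^kis_i\ge\frac{\rho_kks_k}{r+2},
\]
and so
\begin{equation}\label{eq:beta}
\beta_k=\frac{\rho_k^2s_k}{T_k}\le\frac{(r+2)\rho_k}{k}\le\frac14\qquad\text{whenever }\rho_k>1.
\end{equation}

Put $\kappa_k=1/\beta_k-1\ge0$. Since $d_k=T_k/\beta_k$, Lemma \ref{lem:descent} becomes
\begin{equation}\label{eq:descent2}
\E(k)-\E(k-1)\le T_{k-1}\kappa_kH_{k-1}-T_k\kappa_kG_k.
\end{equation}
We absorb the positive term into the negative term of the preceding iteration. Because $\bar x_k=x_k$ and $\bar u_k=u_k$, we have
\begin{equation}\label{eq:HG}
H_k=u_k(\bar y_k)-\bar\ell_k(x_k)=\Big(1-\frac1{\rho_k}\Big)G_k.
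\end{equation}
We claim that
\begin{equation}\label{eq:kappa}
\Big(1-\frac1{\rho_k}\Big)\kappa_{k+1}\le\kappa_k.
\end{equation}
This is trivial if $\rho_k=1$. Otherwise, write $\rho=\rho_k$ and $\rho'=\rho-1/4$. From $s_{k+1}\ge s_k$ and $\rho_{k+1}\ge\rho'$ we get
\[
\frac1{\beta_{k+1}}=\frac{T_k}{\rho_{k+1}^2s_{k+1}}+\frac1{\rho_{k+1}}\le\frac{\rho^2}{\beta_k\rho'^2}+\frac1{\rho'}.
\]
Using $\rho'^2-\rho(\rho-1)=\rho/2+1/16$ and \eqref{eq:beta}, we obtain
\[
\kappa_k-\Big(1-\frac1\rho\Big)\kappa_{k+1}
\ge\frac{\rho/2+1/16}{\beta_k\rho'^2}-\frac1\rho-\frac{\rho-1}{\rho\rho'}
\ge\frac2\rho-\frac1\rho-\frac1\rho=0,
\]
which proves \eqref{eq:kappa}.

By \eqref{eq:HG} and \eqref{eq:kappa}, $\kappa_{k+1}H_k\le\kappa_kG_k$ for $k\ge2$; for $k=1$ both sides are zero. Hence \eqref{eq:descent2} shows that $\E(k)+T_k\kappa_{k+1}H_k$ is nonincreasing for $k\ge0$. In particular,
\begin{equation}\label{eq:B}
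\E(k)\le\E(0)=\frac{B}{4},\qquad B:=\|x_0-x^*\|^2+\theta^2\|y_0-y^*\|^2.
\end{equation}

\subsection{Accelerated convergence of the last iterate}

In the norm $(\|x\|^2+\theta^2\|y\|^2)^{1/2}$, both $z_0$ and $(v_k,w_k)$ lie within distance $\sqrt B$ of $z^*$, by \eqref{eq:B} and \eqref{eq:E1}. The triangle inequality and \eqref{eq:vw} then give
\begin{equation}\label{eq:barbound}
\|\bar p_k\|^2+\theta^{-2}\|\bar q_k\|^2\le B/T_k^2.
\end{equation}
For $k\ge N$ both averaging weights equal $1$, so all barred quantities coincide with the unbarred ones. In view of \eqref{eq:vi},
\begin{equation}\label{eq:lastbound}
\Gap(z_k)\le\ip{F(z_k)}{z_k-z^*}\le\frac{B}{4T_k},\qquad
\|F(z_k)\|\le\frac{\theta\sqrt B}{T_k}\qquad(k\ge N).
\end{equation}

Next we estimate $T_N$. For $k\le N$,
\[
\theta-\rho_k\le\Big(\theta-\frac{k}{4(r+2)}\Big)_++\Big(\theta-\frac{N-k+4}{4}\Big)_+.
\]
Since $\sum_{j\ge1}(\theta-j/c)_+\le c\theta^2/2$ for $c>0$, these deficits sum to at most $2(r+3)\theta^2$. Also $s_k\le s_N\le(r+1)S_N/N$. With $C_r=4(r+1)(r+3)$ and $K=2N/C_r$, it follows that
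\[
T_N\ge\theta S_N-2(r+3)\theta^2s_N\ge\theta S_N\Big(1-\frac\theta K\Big).
\]
Now choose
\begin{equation}\label{eq:theta}
\theta=\max\Big\{1,\ \min\Big\{\frac{R_x}{R_y},\frac N{C_r}\Big\}\Big\},
\end{equation}
where $R_x>0$ and $R_x/0=\infty$. Then $\theta R_y\le R_x$, so $B\le2R_x^2$. If $K\ge2$, we have $\theta=\min\{R_x/R_y,K/2\}$ and
\[
\frac{B}{4T_N}\le\frac{R_x^2}{2S_N}\Big(\frac1\theta+\frac1{K-\theta}\Big)
\le\frac{R_x^2}{2S_N}\Big(\frac{R_y}{R_x}+\frac4K\Big)
=\frac{R_xR_y}{2S_N}+\frac{C_rR_x^2}{NS_N}.
\]
If $K<2$, the same final bound follows from $T_N\ge S_N$.

Finally, suppose that the saddle point is unique. We show that $z_k\to z^*$. Otherwise $\|z_k-z^*\|\ge\varepsilon>0$ along a subsequence. Put $t_k=\varepsilon/\|z_k-z^*\|$ and $z_k'=t_kz_k+(1-t_k)z^*$, and pass to a further subsequence on which $z_k'\to z'\ne z^*$. For any $z$, monotonicity gives $\ip{F(z)}{z^*-z}\le0$ and $\ip{F(z)}{z_k-z}\le\ip{F(z_k)}{z_k-z}$. Hence
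\[
\ip{F(z)}{z_k'-z}\le t_k\|F(z_k)\|\,\|z_k-z\|\le\|F(z_k)\|\big(\varepsilon+\|z^*-z\|\big)\longrightarrow0.
\]
So $\ip{F(z)}{z'-z}\le0$ for all $z$. Taking $z=z'-tF(z')$ and letting $t\downarrow0$ gives $F(z')=0$, contrary to uniqueness. Since $S_k\|F(z_k)\|$ is bounded by \eqref{eq:lastbound}, we conclude that $S_k\ip{F(z_k)}{z_k-z^*}\to0$. This establishes the main convergence theorem.

\begin{theorem}\label{thm:last}
Let $L\in\mathcal F(R_x,R_y)$ with $R_x\ge R_y\ge0$ and $R_x>0$. Let $r\ge0$, $N\ge1$ and $\theta\ge1$, and run \eqref{eq:scheme} with the steps \eqref{eq:steps} and the parameters \eqref{eq:rho}--\eqref{eq:lastparam}. Then \eqref{eq:lastbound} holds, with $T_k\ge S_k\ge sk^{r+1}/((r+1)(r+2))$. For the choice \eqref{eq:theta}, the last iterate satisfies
\begin{equation}\label{eq:main}
L(x_N,y^*)-L(x^*,y_N)\le\ip{F(z_N)}{z_N-z^*}\le\frac{R_xR_y}{2S_N}+\frac{4(r+1)(r+3)R_x^2}{NS_N}.
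\end{equation}
If the saddle point is unique, then for every $N$ and $\theta$ we also have $z_k\to z^*$ and
\[
\lim_{k\to\infty}k^{r+1}\big(L(x_k,y^*)-L(x^*,y_k)\big)=0.
\]
\end{theorem}

\begin{remark}
For problem \eqref{eq:problem}, each iteration is one proximal \texttt{ALM} step \eqref{eq:palm}. Here $L(x^*,\cdot)$ is constant, so the gap depends only on $x$. Since $\bar x_k=x_k$ and $\bar q_k=h-Ex_k$, the estimates \eqref{eq:E1}, \eqref{eq:B} and \eqref{eq:barbound} give $\Gap(z_k)\le B/(4T_k)$ and $\|Ex_k-h\|\le\theta\sqrt B/T_k$ at every $k\ge1$. The entry $1+(N-k)/4$ can then be omitted from \eqref{eq:rho}, and these two bounds hold without a prescribed horizon.
\end{remark}

\section{An explicit GDA scheme with a product-type last-iterate rate}\label{sec:explicit}

In this section $F$ is $M$-Lipschitz. Take $r=0$ and $s=1/M$, so that $\tau_k=\sigma_k=s/2$. Write $\tilde z_k=(\tilde x_k,\tilde y_k)$, and replace \eqref{eq:implicit} by
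\begin{equation}\label{eq:explicit}
z_k=\tilde z_k-s\big(F(\tilde z_k)-\tilde F_k\big),\qquad
\tilde F_k=\big((1-\beta_k)\bar p_{k-1},\,(1-\alpha_k)\bar q_{k-1}\big).
\end{equation}
The vector $U=(P,Q)=F(z_k)-\tilde F_k$ satisfies $z_k-\tilde z_k+sU=s(F(z_k)-F(\tilde z_k))$. The term \eqref{eq:II} is therefore
\[
\mathbf{II}=\ip{U}{z_k-\tilde z_k}+\frac s2\|U\|^2
=\frac1{2s}\Big(s^2\|F(z_k)-F(\tilde z_k)\|^2-\|z_k-\tilde z_k\|^2\Big)\le0.
\]
Thus Lemma \ref{lem:descent} and the proof of Theorem \ref{thm:last} apply unchanged, with $S_N=N/(2M)$ and $C_0=12$.

\begin{theorem}\label{thm:explicit}
Let $L\in\mathcal F(R_x,R_y)$ with $R_x\ge R_y\ge0$ and $R_x>0$, and let $F$ be $M$-Lipschitz. The scheme with the explicit step \eqref{eq:explicit} and the parameters \eqref{eq:rho}, \eqref{eq:lastparam} and \eqref{eq:theta} satisfies
\[
L(x_N,y^*)-L(x^*,y_N)\le\frac{MR_xR_y}{N}+\frac{24MR_x^2}{N^2}.
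\]
If the saddle point is unique, then also $\Gap(z_k)=o(1/k)$.
\end{theorem}

\begin{remark}
For $\theta=1$, this is the fast extragradient method of \citet{leekim}. The explicit scheme of \citet{liushi} uses one evaluation of $F$ per iteration rather than two, but its analysis assumes that $F$ is cocoercive.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

In this section we show that the implicit schemes above are optimal. A \emph{record} is a tuple $(x,y,p,q,c)$, to be read as the claim that $F(x,y)=(p,q)$ and $L(x,y)=c$. A \emph{deterministic $N$-step method} chooses each center $(\xi_k,\eta_k)$ as an arbitrary function of the earlier records and receives the record of the step \eqref{eq:oracle}. After $N$ steps it outputs a point $\hat z=(\hat x,\hat y)$, again an arbitrary function of the records. It may depend on $N$, the step sizes and the radii. We assume $n,m\ge2N+3$ and, after a translation, $z_0=0$.

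We answer the queries first and construct $L$ afterwards, following the resisting-oracle technique of \citet{nemirovski}. As in \eqref{eq:models}, a record generates a lower model $(c+\ip{p}{\cdot-x},y)$ and an upper model $(c-\ip{q}{\cdot-y},x)$. We call these two models \emph{twins}. Their slack is zero.

\subsection{Smooth interpolation}

We need a smooth version of convex-concave interpolation; the nonsmooth case is treated by \citet{krivchenko}. Suppose that we are given finitely many records, one additional lower model $(\hat\ell,\hat b)$ and a point $\hat x$, and that all slacks other than those between twins are positive.

First replace $\hat\ell$ by $\hat\ell+\varepsilon$, with $\varepsilon>0$ so small that these slacks stay positive. Next let $\chi(x,y)=\frac\zeta2(\|x\|^2-\|y\|^2)$, and replace each record by $(x,y,p-\zeta x,q-\zeta y,c-\chi(x,y))$. For small $\zeta>0$ the slacks remain positive and $|\chi(\hat x,\hat b)|\le\varepsilon/2$. Enumerate the resulting models as $(\ell_i,b_i)$ and $(u_j,a_j)$, giving twins the same index, and define
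\[
A_{ij}(x,y)=\ell_i(x)+u_j(y)-\frac{\ell_i(a_j)+u_j(b_i)}2,\qquad
L_0(x,y)=\max_\lambda\min_\pi\sum_{i,j}\lambda_i\pi_jA_{ij}(x,y),
\]
where $\lambda$ and $\pi$ range over probability vectors. The function $L_0$ is Lipschitz. For fixed $y$ it is a maximum of affine functions of $x$, hence convex in $x$. Exchanging the maximum and the minimum shows that it is concave in $y$.

Let $(x_t,y_t,p_t,q_t,c_t)$ be one of the modified records. At $(x_t,y_t)$ we have $A_{tt}=c_t$ and, for $i,j\ne t$,
\[
A_{tj}=c_t+\tfrac12\big(u_j(b_t)-\ell_t(a_j)\big)>c_t,\qquad
A_{it}=c_t-\tfrac12\big(u_t(b_i)-\ell_i(a_t)\big)<c_t.
\]
Thus $A_{tt}$ is the strict minimum of its row and the strict maximum of its column. This persists near $(x_t,y_t)$, so in a neighborhood of that point
\[
L_0(x,y)=c_t+\ip{p_t}{x-x_t}-\ip{q_t}{y-y_t}.
\]
At $(\hat x,\hat b)$, every entry in the row of the additional model equals $\hat\ell(\hat x)+\varepsilon$ plus half a slack. Hence $L_0(\hat x,\hat b)\ge\hat\ell(\hat x)+\varepsilon$.

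Convolve $L_0$ with a smooth, even probability density of sufficiently small support. This preserves convexity-concavity and the values and gradients at the records, and it changes $L_0$ by at most $\varepsilon/2$. Adding $\chi$ back proves the following lemma.

\begin{lemma}\label{lem:interpolation}
Consider finitely many records, an additional lower model $(\hat\ell,\hat b)$ and a point $\hat x$. If all slacks other than those between twins are positive, there is a $C^\infty$ strongly convex-strongly concave function $L$ that agrees with every record and satisfies $L(\hat x,\hat b)\ge\hat\ell(\hat x)$.
\end{lemma}

\subsection{Answering one implicit step}

A \emph{configuration} consists of the twins of finitely many records and finitely many auxiliary models. Some auxiliary models, at least one of each type, are declared \emph{moving}. All other models are \emph{fixed}. The moving upper models share a base point $a^\circ$, and the moving lower models share a base point $b^\circ$. These points will be used to place the saddle point. The configuration has \emph{defect at most $W$} if:
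\begin{enumerate}
\item[(C1)] slacks between fixed models are positive, except between twins;
\item[(C2)] slacks between a fixed and a moving model are nonnegative, and are positive if the fixed model comes from a record;
\item[(C3)] slacks between moving models are at least $-W$.
\end{enumerate}

Consider a query $(\xi,\eta)$ with step sizes $\tau,\sigma$. Let $W,\Delta,\Delta',g,g'\ge0$ satisfy
\begin{equation}\label{eq:budget}
\beta(1-\alpha)\Delta+\alpha(1-\beta)\Delta'+\frac{\alpha^2g}{4\tau}+\frac{\beta^2g'}{4\sigma}\ge\alpha\beta W
\qquad\text{for all }\alpha,\beta\in[0,1],
\end{equation}
and suppose that the current defect is at most $W+\Delta+\Delta'$. Let $e\in\R^n$ be a unit vector orthogonal to $\xi$, to the slopes of all lower models and to the base points of all upper models. Let $e'\in\R^m$ be a unit vector orthogonal to $\eta$, to the slopes of all upper models and to the base points of all lower models. For $\varepsilon>0$, update the moving models by
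\begin{equation}\label{eq:move}
a^\circ\leftarrow a^\circ+\sqrt{g+\varepsilon}\,e,\qquad
b^\circ\leftarrow b^\circ+\sqrt{g'+\varepsilon}\,e',\qquad
\ell\leftarrow\ell-\Delta,\qquad u\leftarrow u+\Delta'.
\end{equation}
By orthogonality, the displacements change no slack. After the shifts, a moving lower model has slack at least $\Delta$ with every fixed upper model, a moving upper model has slack at least $\Delta'$ with every fixed lower model, and the defect is at most $W$.

If an existing record satisfies $x=\xi-\tau p$ and $y=\eta-\sigma q$, we return it and add nothing. Otherwise we find a new record by a minimax argument, in the spirit of the monotone extension theorem of \citet{debrunner}. For $(p,q,c)$ to be chosen, put $x=\xi-\tau p$ and $y=\eta-\sigma q$, and let $\ell^+,u^+$ be the affine functions of the new twins. Take any convex combination $(\bar\ell,\bar b)$ of the existing lower models and any convex combination $(\bar u,\bar a)$ of the existing upper models, with slopes $\bar p$ and $-\bar q$. Direct expansion gives
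\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi&:=\big[u^+(\bar b)-\bar\ell(x)\big]+\big[\bar u(y)-\ell^+(\bar a)\big]\\
&\phantom{:}=\bar u(\bar b)-\bar\ell(\bar a)+\ip{p-\bar p}{x-\bar a}+\ip{q-\bar q}{y-\bar b}.
\end{aligned}
\end{equation}
By the first line, $\Psi$ is jointly affine in the two weight vectors. By the second, it is independent of $c$ and concave in $(p,q)$, with
\begin{equation}\label{eq:maxPsi}
\max_{p,q}\Psi=\bar u(\bar b)-\bar\ell(\bar a)+\frac{\|\xi-\bar a-\tau\bar p\|^2}{4\tau}+\frac{\|\eta-\bar b-\sigma\bar q\|^2}{4\sigma}.
\end{equation}

We claim that \eqref{eq:maxPsi} is positive. Let $\alpha$ be the total weight of the moving upper models, and $\beta$ that of the moving lower models. The term $\bar u(\bar b)-\bar\ell(\bar a)$ is the average of the pairwise slacks under the product weights. It is therefore at least
\[
\beta(1-\alpha)\Delta+\alpha(1-\beta)\Delta'-\alpha\beta W.
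\]
Projecting onto $e$ and $e'$ shows that the two squared norms are at least $\alpha^2(g+\varepsilon)$ and $\beta^2(g'+\varepsilon)$. By \eqref{eq:budget}, the claim follows unless $\alpha=\beta=0$. In that case all three terms of \eqref{eq:maxPsi} are nonnegative. If the first vanishes, (C1) forces the two combinations to be the twins of a single record. That record does not answer the query, so one of the squared norms is positive. This proves the claim.

The expression \eqref{eq:maxPsi} is continuous in the weights, so its minimum over them is positive. By the minimax theorem, there is a pair $(p,q)$ for which the minimum of $\Psi$ over the weights is positive. By the first line of \eqref{eq:Psi}, this minimum is the smallest slack of $u^+$ with an existing lower model plus the smallest slack of $\ell^+$ with an existing upper model. Increasing $c$ raises the former and lowers the latter by the same amount. Hence some $c$ makes both positive, and we have the following lemma.

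\begin{lemma}\label{lem:step}
Suppose that a configuration has defect at most $W+\Delta+\Delta'$, that \eqref{eq:budget} holds, and that $e,e'$ are as above. After the update \eqref{eq:move}, the query $(\xi,\eta)$ can be answered by a record such that the configuration containing it has defect at most $W$.
\end{lemma}

\subsection{The exact minimax gap}

A \emph{schedule} is a family of nonnegative numbers $W_0$ and $(W_k,\Delta_k,\Delta_k',g_k,g_k')$, $1\le k\le N$, such that $W_{k-1}=W_k+\Delta_k+\Delta_k'$ and the $k$th tuple satisfies \eqref{eq:budget} with $\tau_k,\sigma_k$. These conditions are linear and homogeneous, so the schedules form a convex cone.

Given $\mu,\nu>0$, let $\delta_k$ and $T_k$ be defined by \eqref{eq:recursion}. We construct a schedule backwards from $W_N=1$ such that
\begin{equation}\label{eq:telescoping}
\mu g_k+\nu g_k'=4(T_kW_k-T_{k-1}W_{k-1}).
\end{equation}
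For each $k$, at least one of the three bounds in \eqref{eq:recursion} is an equality. We select one.
\begin{itemize}
\item If $\delta_k^2=\mu\nu\tau_k\sigma_k$, take $\Delta_k=\Delta_k'=0$, $g_k=2\delta_kW_k/\mu$ and $g_k'=2\delta_kW_k/\nu$. Then $g_kg_k'=4\tau_k\sigma_kW_k^2$, so \eqref{eq:budget} is the arithmetic-geometric mean inequality. Both sides of \eqref{eq:telescoping} equal $4\delta_kW_k$.
\item If $\delta_k^2=\mu\tau_kT_k$, put $\gamma=\delta_k/T_k\in(0,1]$ and take
\[
W_{k-1}=\frac{W_k}{1-\gamma/2},\qquad\Delta_k=\frac{\gamma W_{k-1}}2,\qquad
g_k=\frac{2\tau_kW_{k-1}}\gamma,\qquad\Delta_k'=g_k'=0.
\]
The left side of \eqref{eq:budget} minus the right side is affine in $\beta$. It is nonnegative at $\beta=0$ and equals $W_{k-1}(\alpha-\gamma)^2/(2\gamma)$ at $\beta=1$. Both sides of \eqref{eq:telescoping} equal $2\delta_kW_{k-1}$.
\item If $\delta_k^2=\nu\sigma_kT_k$, exchange the primed and unprimed quantities in the preceding case, and replace $\tau_k$ by $\sigma_k$.
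\end{itemize}
Summing \eqref{eq:telescoping} gives
\begin{equation}\label{eq:support}
\mu\sum_{k=1}^Ng_k+\nu\sum_{k=1}^Ng_k'=4T_N(\mu,\nu).
\end{equation}

Now let $R_x,R_y>0$ and $0<W<V_N(R_x,R_y)$. Let $\mathcal K$ be the set of pairs $(\Gamma,\Gamma')$ such that some schedule with $W_N=1$ has $\sum g_k<\Gamma$ and $\sum g_k'<\Gamma'$. This set is nonempty, open, convex, and stable under increasing either coordinate. Suppose that $(R_x^2,R_y^2)/W\notin\mathcal K$. Then there are $\mu,\nu\ge0$, not both zero, with $\mu\Gamma+\nu\Gamma'\ge(\mu R_x^2+\nu R_y^2)/W$ on the closure of $\mathcal K$. Applying \eqref{eq:support} to the weights $(\mu+t,\nu+t)$, $t>0$, we get
\[
\frac{\mu R_x^2+\nu R_y^2}{W}\le4T_N(\mu+t,\nu+t)\le\frac{(\mu+t)R_x^2+(\nu+t)R_y^2}{V_N(R_x,R_y)}.
\]
As $t\downarrow0$, this contradicts $W<V_N(R_x,R_y)$. After scaling by $W$, we therefore have a schedule and an $\varepsilon>0$ with
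\[
W_N=W,\qquad\sum_{k=1}^N(g_k+\varepsilon)<R_x^2,\qquad\sum_{k=1}^N(g_k'+\varepsilon)<R_y^2.
\]

Fix a deterministic method. Start from the configuration that consists of two moving models, $\ell\equiv W_0$ and $u\equiv0$, both based at the origin. Answer the $N$ queries by Lemma \ref{lem:step}, following this schedule. Each unit vector needed here or below must be orthogonal to at most $2N+2$ vectors, so it exists. At the end, the moving models are constants $\ell\equiv c'$ and $u\equiv c''$ with $c'-c''=W$. Each displacement was orthogonal to the current base point, so $\|a^\circ\|<R_x$ and $\|b^\circ\|<R_y$.

Let $\hat z$ be the output of the method. Choose a unit vector $e$ orthogonal to $\hat x$, $a^\circ$ and all $x_k,p_k$. Set $x^*=a^\circ+te$ and $y^*=b^\circ$, where $t>0$ is small enough that $\|x^*\|\le R_x$. Discard the two moving models. In their place, add the record $(x^*,y^*,0,0,c'')$ and the lower model
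\[
\hat\ell(x)=c'-\frac{2W}{t}\ip{e}{x},\qquad\text{based at }y^*.
\]
By (C2), $u_k(b^\circ)>c'$ and $\ell_k(a^\circ)<c''$ for all $k$. Hence the new slacks other than the one between twins are positive:
\[
u_k(y^*)-c''>W,\qquad c''-\ell_k(x^*)>0,\qquad u_k(y^*)-\hat\ell(x_k)>0,\qquad c''-\hat\ell(x^*)=W.
\]
Let $L$ be given by Lemma \ref{lem:interpolation}. Since $F(z^*)=0$, its unique saddle point is $z^*$, and $L\in\mathcal F(R_x,R_y)$. Since \eqref{eq:oracle} has a unique solution, the method run on $L$ receives exactly the records constructed above, and it outputs $\hat z$. Finally, $L(\hat x,y^*)\ge c'$ and $L(x^*,\hat y)\le L(z^*)=c''$, so $\Gap(\hat z)\ge W$. Letting $W\uparrow V_N(R_x,R_y)$ and recalling Theorem \ref{thm:upper}, we obtain the exact value.

\begin{theorem}\label{thm:exact}
Let $N\ge1$, $n,m\ge2N+3$ and $R_x,R_y>0$, and let $\tau_k,\sigma_k>0$ be arbitrary. Then
\[
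\min_{\text{deterministic $N$-step methods}}\ \ \sup_{L\in\mathcal F(R_x,R_y)}\Gap(\hat z)
=\min_{\mu,\nu>0}\frac{\mu R_x^2+\nu R_y^2}{4T_N(\mu,\nu)}.
\]
The value is unchanged if the supremum is restricted to $C^\infty$ strongly convex-strongly concave functions, with no prescribed modulus.
\end{theorem}

\begin{remark}
Let $\tau_k=\sigma_k=s_k$. By \eqref{eq:recursion}, $T_N\le\sqrt{\mu\nu}\,S_N$. Also $\sqrt{T_k}-\sqrt{T_{k-1}}\le\delta_k/\sqrt{T_k}\le\sqrt{\min\{\mu,\nu\}s_k}$, so the Cauchy--Schwarz inequality gives $T_N\le\min\{\mu,\nu\}NS_N$. Consequently,
\[
V_N(R_x,R_y)\ge\max\Big\{\frac{R_xR_y}{2S_N},\ \frac{R_x^2+R_y^2}{4NS_N}\Big\}.
\]
The last-iterate bound \eqref{eq:main} is thus within a factor $1+4C_r$ of the minimax value, uniformly in $N$ and the radii. For fixed positive radii, its ratio to the minimax value tends to $1$ as $N\to\infty$.
\end{remark}

\subsection{The cost of treating both variables alike}

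Let $\tau_k=\sigma_k=s_k$ be arbitrary positive steps, let $R>0$, and fix a deterministic $N$-step method. We keep two candidate saddle points available until the method has produced its output.

Put $D=R^2/(12S_N)$. Take a unit vector $e_0\in\R^n$ and define $\varphi(x)=3\ip{e_0}{x}/R$. Start with $a^\circ=Re_0/3$ and $b^\circ=0$, so that $\varphi(a^\circ)=1$, and with the following auxiliary models.
\begin{center}
\begin{tabular}{l|ll}
 & lower models & upper model\\ \hline
fixed & $0$ and $D(2-3\varphi)$, based at $0$ & $3D$, based at $0$\\
moving & $3D$ and $D(2+3\varphi)$, based at $b^\circ$ & $0$, based at $a^\circ$
\end{tabular}
\end{center}
The slacks between fixed models are $3D$ and $D$. Those between a fixed and a moving model are $0$ or $D$, and those between moving models are $-3D$ and $-5D$. So the defect is at most $W=5D$.

Answer the queries by Lemma \ref{lem:step} with $\Delta_k=\Delta_k'=0$ and $g_k=g_k'=2Ws_k$, for which \eqref{eq:budget} reads $\alpha^2+\beta^2\ge2\alpha\beta$. The slacks among the auxiliary models never change. Since $\sum g_k=5R^2/6$ and $5/6+1/9<1$, both $a^\circ$ and $b^\circ$ end with norm at most $R$ when $\varepsilon$ is small. There are now two cases.
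\begin{itemize}
\item If $\varphi(\hat x)\le1/2$, add the record $(a^\circ,0,0,0,0)$ to the answers, and take $\hat\ell=D(2-3\varphi)$, based at $0$.
\item If $\varphi(\hat x)>1/2$, add the record $(0,b^\circ,0,0,3D)$ to the answers, and take $\hat\ell=D(2+3\varphi)$, based at $b^\circ$.
\end{itemize}
In both cases the new twins and $\hat\ell$ appear in the table. By (C1) and (C2), they have positive slack with the models of all the answers. The slack between $\hat\ell$ and the new upper twin is $D$. Lemma \ref{lem:interpolation} therefore gives a function whose saddle point is the added record. Moreover, $\hat\ell(\hat x)$ exceeds the saddle value by at least $D/2$, so $\Gap(\hat z)\ge D/2$. The function belongs to $\mathcal F(R,0)$ in the first case and to $\mathcal F(0,R)$ in the second.

Adapting the terminology of \citet{shugart}, call a method \emph{symmetric} if its centers and its output have the form $z_0+\sum_i\lambda_iF(z_i)$, where the sum is over earlier steps and the scalars are fixed or depend only on the inner products $\ip{F(z_i)}{F(z_j)}$. The Nesterov-type scheme of \citet{liushi}, with first center $z_0$, is symmetric, and so are those of \citet{kim} and \citet[Section 3.1]{jiangyoon}. If $n=m$, replacing $L(x,y)$ by $-L(y,x)$ exchanges the two blocks of every iterate of a symmetric method. It preserves the gap and maps $\mathcal F(0,R)$ onto $\mathcal F(R,0)$. This proves our last result.

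\begin{theorem}\label{thm:symmetric}
Let $\tau_k=\sigma_k=s_k>0$, $R>0$ and $n=m\ge2N+3$. For every deterministic $N$-step method, there is a $C^\infty$ strongly convex-strongly concave function $L\in\mathcal F(R,0)\cup\mathcal F(0,R)$ with
\[
\Gap(\hat z)\ge\frac{R^2}{24S_N}.
\]
If the method is symmetric, $L$ can be chosen in $\mathcal F(R,0)$.
\end{theorem}

For the steps \eqref{eq:steps}, symmetric methods thus have worst-case gap at least of order $R^2/N^{r+1}$ on $\mathcal F(R,R/N)$, whereas Theorem \ref{thm:last} gives order $R^2/N^{r+2}$.

\section{Conclusion and further directions}\label{sec:conclusion}

We have determined the smallest dimension-free primal-dual gap that a deterministic method can guarantee with prescribed implicit \texttt{GDA} steps. The same inequalities between affine models produce both the optimal scheme and the hard functions. For steps proportional to $k^r$, only the product $R_xR_y$ is tied to the rate $1/N^{r+1}$. The terms $R_x^2$ and $R_y^2$ decay at the rate $1/N^{r+2}$ known from minimization, and a last iterate attains this behavior with the optimal leading constant.

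Several questions remain open. The exact value $V_N$ is attained by an averaged point, and we do not know whether the last implicit iterate can always attain it for finite $N$. Our lower bounds do not cover randomized methods or the quadratic subclass of \eqref{eq:problem}. Finally, the condition $\mathbf{II}\le0$ in Lemma \ref{lem:descent} can be checked during the computation, so it may serve as a stopping rule for the inner solver of the proximal \texttt{ALM}. It would be useful to choose $\tau_k$ and $\sigma_k$ so as to minimize the total inner work under this rule.

\begin{thebibliography}{99}

\bibitem[Barr\'e et al.(2023)]{barre} M. Barr\'e, A. B. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. \emph{Mathematical Programming}, 201, 2023.

\bibitem[Bo\c{t} et al.(2025)]{bot} R. I. Bo\c{t}, E. R. Csetnek, and D.-K. Nguyen. Fast Optimistic Gradient Descent Ascent (OGDA) method in continuous and discrete time. \emph{Foundations of Computational Mathematics}, 25, 2025. arXiv:2203.10947.

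\bibitem[Chen et al.(2014)]{chen} Y. Chen, G. Lan, and Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM Journal on Optimization}, 24, 2014.

\bibitem[Debrunner and Flor(1964)]{debrunner} H. Debrunner and P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Archiv der Mathematik}, 15, 1964.

\bibitem[G\"uler(1992)]{guler} O. G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2, 1992.

\bibitem[Jang et al.(2023)]{jang} U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

\bibitem[Jiang and Yoon(2026)]{jiangyoon} R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

\bibitem[Kim(2021)]{kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Mathematical Programming}, 190, 2021.

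\bibitem[Kovalev and Gasnikov(2022)]{kovalev} D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Krivchenko et al.(2026)]{krivchenko} V. Krivchenko, A. Gasnikov, and D. Kovalev. Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem. arXiv:2608.11412, 2026.

\bibitem[Lan and Li(2023)]{lanli} G. Lan and Y. Li. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814, 2023.

\bibitem[Lee and Kim(2021)]{leekim} S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Lieder(2021)]{lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optimization Letters}, 15, 2021.

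\bibitem[Lin et al.(2020)]{lin} T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Liu and Shi(2026)]{liushi} J. Liu and B. Shi. Accelerated implicit GDA schemes: Theoretical guarantees and application to proximal augmented Lagrangian methods. arXiv:2606.11800, 2026.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Ouyang and Xu(2021)]{ouyang} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.

\bibitem[Park and Ryu(2022)]{parkryu} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{International Conference on Machine Learning}, 2022.

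\bibitem[Rockafellar(1976)]{rockafellar} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Mathematics of Operations Research}, 1, 1976.

\bibitem[Shugart and Altschuler(2025)]{shugart} H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.

\bibitem[Sion(1958)]{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.

\bibitem[Wang and Li(2020)]{wangli} Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Zhang and Xu(2026)]{zhangxu} M. Zhang and Z. Xu. Near-optimal single-loop predictor--corrector extragradient method for strongly convex--strongly concave minimax optimization. arXiv:2609.20327, 2026.

\end{thebibliography}

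\end{document}
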